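# Finite width saturates the singular limit of two-layer neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer network whose output layer is trained $1/\varepsilon$ times faster than its hidden layer is predicted, at infinite width, to start learning the nonlinear part of a single-index target at a time of order $\varepsilon^{1/4}$. We ask how far this acceleration goes for a network of $m$ neurons, and prove that it stops at $\varepsilon=m^{-4/3}$. For $m^{-2}\le\varepsilon\le m^{-4/3-\delta}$ and Gaussian initial output weights, the nonlinear part starts being learned at time $(c_*+o(1))\,m^{-1/3}(\log m)^{-2/3}$, where $c_*$ is explicit and does not depend on $\varepsilon$. The exponent $4/3$ cannot be lowered. The reason is that, at finite width, the learned linear component drives the hidden layer in addition to constraining it. Along the plateau, the overlaps grow like $t^{1/4}$ and the excess risk decays like $t^{-1/2}$. Our results concern the untruncated population gradient flow of the finite network, in a dimension that need only be polynomial in $m$.

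## 1. Introduction

A common way to make the joint training of two layers tractable is to let the output layer move much faster than the hidden one [2, 4, 12]. Another is to take the width to infinity [6, 14]. When the two are combined, the width goes to infinity first. A given network has a fixed width, however, and the ratio of its learning rates is the parameter that one is free to choose.

For a single-index target, Berthier, Montanari and Zhou [2] used matched asymptotic expansions to predict that the infinitely wide network learns the Hermite components of the link one after the other. If $\varepsilon$ denotes the ratio of the learning rates, the predicted times for the constant, linear and quadratic components are $\varepsilon$, $\varepsilon^{1/2}\log(1/\varepsilon)$ and $\varepsilon^{1/4}$. All of them vanish with $\varepsilon$. This suggests that a fast enough output layer makes every plateau as short as one likes.

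Gerbelot and Mourrat [9] recently established the first two stages. For a truncation of the mean-field equations, they also showed that on the timescale $\varepsilon^{1/4}$ the learned components survive as integral constraints, enforced by Lagrange multipliers. Their approximation holds until the weights have grown by a fixed factor. They point out that the available bounds justify the mean-field equations on these timescales only when the width and the dimension are exponentially large in $1/\varepsilon$.

Their analysis shows that the linear component is held in place by output weights of size $\varepsilon^{-1/4}$. At infinite width, weights this large cost nothing. At width $m$, the nonlinear parts of distinct neurons do not cancel exactly, and the weights contribute to the risk. This leads to our question: *what does a finite network pay to retain the components it has learned, and does this limit the acceleration that a fast output layer can provide?*

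In this paper we show that it does, and we locate the limit. The price acts as a ridge penalty, which the network lowers by turning its neurons towards the hidden direction. This motion erases the dependence on $\varepsilon$ after a time of order $\varepsilon m$. When $\varepsilon$ is polynomially smaller than $m^{-4/3}$, it also sets the length of the plateau. We follow the flow from its random initialization to the end of that plateau, through a phase in which one overlap grows from about $m^{-1/3}$ to order one, and obtain the exit time with its constant. The case $\varepsilon=m^{-2}$ is gradient flow with equal learning rates on a network without the factor $1/m$, for which we find a plateau of length $c_*(m/\log m)^{2/3}$.

## 2. Setting

We use the model of [2, 9], before any limit is taken. The input $x$ is a standard Gaussian vector in $\mathbb R^d$ and the label is $\varphi(\langle u_*,x\rangle)$, where $|u_*|=1$. The network and its risk are
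$$f(x)=\frac1m\sum_{i=1}^m a_i\sigma(\langle u_i,x\rangle),\qquad \mathcal R=\frac12\mathbb E\big(\varphi(\langle u_*,x\rangle)-f(x)\big)^2,$$
with $a_i\in\mathbb R$ and $u_i\in\mathbb S^{d-1}$. The parameters evolve by
$$\varepsilon\,\partial_ta_i=-m\,\partial_{a_i}\mathcal R,\qquad \partial_tu_i=-m(I-u_iu_i^\top)\nabla_{u_i}\mathcal R.\tag{2.1}$$
Initially they are independent, with $a_i\sim P_A$ and $u_i$ uniform on the sphere.

Let $s_i=\langle u_i,u_*\rangle$, and let $\sigma_k,\varphi_k$ be the coefficients of $\sigma,\varphi$ in the orthonormal Hermite basis. The best affine predictor is $f_{\rm aff}=\varphi_0+\varphi_1\langle u_*,x\rangle$, with risk $\mathcal R_{\rm aff}=\frac12\sum_{k\ge2}\varphi_k^2$. We measure progress beyond it by the correlation of $f$ with the nonlinear part of the target:
$$\mathcal C=\sum_{k\ge2}\sigma_k\varphi_k\,\frac1m\sum_i a_is_i^k,\qquad T_\kappa=\inf\{t\ge0:\mathcal C(t)\ge\kappa\}.$$
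The risk cannot fall below $\mathcal R_{\rm aff}-\kappa$ before $T_\kappa$, because
$$\mathcal R-\mathcal R_{\rm aff}=\tfrac12\|f-f_{\rm aff}\|_{L^2}^2-\mathcal C.\tag{2.2}$$

**Notations.** For $v\in\mathbb R^m$, we write $\bar v$ for the mean of its entries and $v_\perp=v-\bar v\mathbf 1$. We write $|v|$ for its Euclidean norm, $|v|_p$ for its $\ell^p$ norm and $v^2$ for its entrywise square. The operator norm is $\|\cdot\|$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\sigma,\varphi,P_A$ and the number $\delta$ below. Limits are taken as $m\to\infty$. We set
$$\Lambda=\sum_{k\ge2}\sigma_k^2,\qquad g=\sqrt m\,\frac{a_\perp(0)}{|a_\perp(0)|}.$$

*Remark 2.1.* Under Assumption 1 below the risk is $C^1$, and (2.1) has global solutions. They are unique as long as the vectors $u_*,u_1,\dots,u_m$ are pairwise non-collinear. Our statements hold for every solution.

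## 3. Main results

The parameters $d$ and $\varepsilon$ may depend on $m$ in any way compatible with the following.

**Assumption 1.**

- The functions $\sigma,\sigma',\varphi$ are square integrable for the Gaussian measure, $\sigma_0\ne0$, and $\sigma_1,\varphi_1,\sigma_2,\varphi_2>0$.
- The law $P_A$ is sub-Gaussian and is not a point mass.
- We have $d\ge m^4$ and $m^{-2}\le\varepsilon\le m^{-\delta}$, for a fixed $\delta\in(0,1/3]$.

Nothing is required of the individual coefficients of degree three and more, so the ReLU activation is allowed.

### 3.1. The plateau that follows the linear component

Our first result bounds the length of the plateau from below and describes the motion along it.

**Theorem 3.1.** *Let $t_1=\max(\varepsilon^{1/4},m^{-1/3})(\log m)^{-9}$ and fix $\kappa>0$. Under Assumption 1, the following hold with probability tending to one.*

**(a)** *We have $T_\kappa\ge t_1$.*

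**(b)** *If $t\le t_1$ and $t/(\varepsilon m+m^{-1}\log^2m)\to\infty$, then, uniformly in $i$,*
$$\mathcal R(t)-\mathcal R_{\rm aff}=(1+o(1))\frac{\varphi_1}{4\sigma_1}\sqrt{\frac{\Lambda}{mt}},\qquad s_i(t)=\big(g_i+o(1+|g_i|)\big)\Big(\frac{4\Lambda\varphi_1^2\,t}{\sigma_1^2\,m}\Big)^{1/4}.$$

*Remark 3.2.* Neither $\varepsilon$ nor the nonlinear part of the target appears in (b). The motion is produced by the linear component, which has already been learned. It has no counterpart in the constrained system of [9], whose vector field vanishes when $\varphi_2=0$.

### 3.2. The end of the plateau

Define
$$\Theta_\infty=\sqrt{\tfrac32}\,\exp\Big(-\sqrt{\tfrac35}\arctan\sqrt{\tfrac53}\Big)\approx0.604,$$
$$c_*=\Big(\frac{\Theta_\infty}{4\sigma_2\varphi_2}\Big)^{4/3}\Big(\frac{\Lambda\sigma_1^2}{\varphi_1^2}\Big)^{1/3},\qquad t_*=\frac{c_*}{m^{1/3}(\log m)^{2/3}}.$$

**Theorem 3.3.** *In addition to Assumption 1, suppose that $P_A$ is Gaussian and that $\varepsilon\le m^{-4/3-\delta}$. For every sufficiently small fixed $\kappa>0$, the following hold with probability tending to one.*

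**(a)** *We have $T_\kappa=(1+o(1))\,t_*$.*

**(b)** *The quantity $\max_i|s_i|$ first reaches $\kappa$ at a time $(1+o(1))\,t_*$. At that time, the neuron with the largest initial output weight has overlap $\kappa$, and every other overlap is at most $m^{-1/3}\log^Cm$ in absolute value.*

Together with Theorem 3.1(a), this locates the point beyond which a faster output layer no longer helps.

**Corollary 3.4 (Saturation).** *Under Assumption 1, let $P_A$ be Gaussian, let $\kappa$ be small and let $\varepsilon=m^{-p}$. Then, in probability, $T_\kappa/t_*\to1$ if $4/3<p\le2$, and $T_\kappa/t_*\to\infty$ if $0<p<4/3$.*

At $\varepsilon=m^{-2}$, the result takes a form with no small parameter other than the inverse width.

**Corollary 3.5 (Equal learning rates).** *Let $\sigma,\varphi,d$ be as in Assumption 1. Train $\sum_iw_i\sigma(\langle u_i,x\rangle)$ by the gradient flow of $\mathcal R$ on $(\mathbb R\times\mathbb S^{d-1})^m$, starting from independent $w_i\sim\mathcal N(0,m^{-2})$ and uniform $u_i$. For small fixed $\kappa>0$, with probability tending to one, the risk first reaches $\mathcal R_{\rm aff}-\kappa$ at time $(c_*+o(1))(m/\log m)^{2/3}$.*

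*Remark 3.6.* For non-Gaussian $P_A$, or for $\varepsilon$ above the range of Theorem 3.3, we prove only the lower bound on $T_\kappa$. When $\varepsilon m^2\to\infty$, we detect the end of the plateau through $\mathcal C$ and the overlaps, and do not estimate the ensuing drop of the risk. We do not study the later plateaus.

## 4. Further related works

**Finite width and the mean-field limit.** Closed equations for the overlaps go back to [16], and those of (2.1) are derived in [2]. The self-interaction that drives our results belongs to the $O(1/m)$ terms removed there to reach the mean-field system. General comparisons between finite and infinite width lose a factor exponential in time [13]. Glasgow, Wu and Bruna [11] obtain polynomial bounds when only the hidden layer is trained. Our use of Duhamel's formula with a one-neuron propagator is in the spirit of their argument. Here the finite network departs from its mean-field limit, so the propagator has to be built from the finite network itself. The fact that the nonlinear part of a high-dimensional kernel acts as a ridge penalty is well known for fixed features [8, 10]. We study the force that this penalty exerts on features that move.

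**Plateaus and exceptional neurons.** Successive plateaus at small initialization are analyzed in [5]. In [15], each direction of an orthogonal teacher is learned by the neuron with the best initial overlap, because the dynamics amplifies a small gap between order statistics. We borrow this idea, although here the ranking comes from the output weights. For fixed output weights and a teacher of extensive width, [17] uses methods of statistical physics to predict specialization times that are powers of the width with logarithmic corrections. The growth law of Theorem 3.1 has a different origin, since it requires a trained output layer.

**The two-timescale regime.** A fast output layer is used at finite width in [12] for univariate regression, and in [4] for fine-tuning with one new neuron. In [3] it is replaced by exact regression in a function space. To our knowledge, neither the saturation at $\varepsilon=m^{-4/3}$ nor the timescale $m^{-1/3}$ has been identified before.

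## 5. Outline of the proof

From now on we use the variables
$$w_i=\frac{\sigma_1a_i}{\varphi_1m},\qquad \tau=\varphi_1^2mt,\qquad \eta=\theta^2=\frac{\varphi_1^2}{\sigma_1^2}\,\varepsilon m^2.\tag{5.1}$$
We also divide $\sigma$ by $\sigma_1$ and $\varphi$ by $\varphi_1$, and keep the same names for all derived quantities. Then $\sigma_1=\varphi_1=1$ and $f=\sum_iw_i\sigma(\langle u_i,\cdot\rangle)$. A dot denotes $d/d\tau$. The flow becomes $\eta\dot w_i=-\partial_{w_i}\mathcal R$, with unit learning rate for the $u_i$. We have $1\lesssim\theta\lesssim m^{1-\delta/2}$, and we set $\nu=\sigma_2\varphi_2$. The rest of this section is informal.

### 5.1. The cost of retaining the linear component

The neurons stay almost orthogonal, so their nonlinear parts add $\frac\Lambda2|w|^2$ to the risk. Retaining the linear component means that $w\cdot s\approx1$. After a relaxation time of order $\eta$, the output layer finds the cheapest solution $w\approx s/|s|^2$, and the excess risk is $\Lambda/(2|s|^2)$. Gradient flow on this function gives $|s|^4\approx4\Lambda\tau$.

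A typical overlap is then $\tau^{1/4}m^{-1/2}$, while the multiplier of the linear constraint is $\Lambda/|s|^2\asymp\tau^{-1/2}$. The quadratic component matters once the two are comparable, which happens at $\tau\asymp m^{2/3}$. The output layer has relaxed by then if $\eta\ll m^{2/3}$, that is, if $\varepsilon\ll m^{-4/3}$.

To justify this, we show that all neurons solve one linear system, up to quadratic errors. Its coefficients are the true residuals, and its growth rate is controlled by the dissipation of the risk.

### 5.2. The idealized system and the escape

Near $\tau=m^{2/3}$, the output weights are determined on average by the overlaps:
$$\Lambda w_i\approx F(s_i),\qquad \Lambda\dot s_i\approx F(s_i)F'(s_i),\qquad F(r)=\alpha_0+\alpha_1r+\nu r^2.\tag{5.2}$$
As in [9], the multipliers $\alpha_0,\alpha_1$ enforce the two learned constraints. For Gaussian weights, the largest overlap exceeds a typical one by a factor $\sqrt{2\log m}$. It therefore blows up while $\alpha_0$ is still negligible and $\alpha_1\approx\frac12\sqrt{\Lambda/\tau}$. The ratio $y=\nu s_i/\alpha_1$ then solves
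$$4\tau\dot y=y(3+3y+2y^2),$$
and the blow-up time of this equation gives $c_*$.

The approximation (5.2) fails long before the overlap is of order one. For that last stretch we use an energy balance for the escaping neuron.

## 6. Proofs

### 6.1. Equations of motion and a priori bounds

Write $u_i=s_iu_*+v_i$, $Q_{ij}=\langle v_i,v_j\rangle$ and $r_{ij}=s_is_j+Q_{ij}$. Let $q_i\in\mathbb R^m$ be the $i$-th row of $Q-I$, and set
$$b=\sum_jw_jv_j,\quad h=Qw,\quad p_0=\sigma_0(\varphi_0-\sigma_0m\bar w),\quad p_1=1-w\cdot s,\quad G=\sqrt{p_1^2+|b|^2}.$$
Thus $p_1u_*-b$ is the linear part of the residual, $|b|^2=w\cdot h$, and $h_i=w_i+q_i\cdot w$.

Let $U(r)=\sum_{k\ge2}\sigma_k^2r^k$ and $V(r)=\sum_{k\ge2}\sigma_k\varphi_kr^k$. The Hermite expansion of $E=\mathcal R-\mathcal R_{\rm aff}$ reads
$$E=L-\sum_iw_iV(s_i)+\frac12\sum_{i\ne j}w_iw_jU(r_{ij}),\qquad L=\frac12\Big(\frac{p_0^2}{\sigma_0^2}+G^2+\Lambda|w|^2\Big).$$
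The dissipation is $D=-\dot E=\eta|\dot w|^2+\sum_i|\dot u_i|^2$. We have $\dot u_i=w_i(H_i-\langle H_i,u_i\rangle u_i)$, where
$$H_i=(p_1+V'(s_i))u_*-b-\sum_{j\ne i}w_jU'(r_{ij})u_j.$$
Let $M$ be the symmetric matrix with entries $M_{ii}=w_i\langle H_i,u_i\rangle$ and $M_{ij}=w_iw_jU'(r_{ij})$ for $i\ne j$, and denote its rows by $M_i$. Then $\dot v_i=-w_ib-\sum_jM_{ij}v_j$, and
$$\eta\dot w_i=p_0+p_1s_i-h_i-\Lambda w_i+n_i,\qquad \dot s_i=p_1w_i+n_i',\qquad \dot q_i=-w_ih-h_iw+n_i'',\tag{6.1}$$
where
$$n_i=V(s_i)-\sum_{j\ne i}w_jU(r_{ij}),\qquad n_i'=w_iV'(s_i)-M_i\cdot s,\qquad n_i''=-M_i(Q+I)-q_iM.$$

The state of neuron $i$ is $Z_i=(w_i,s_i,q_i)$. We measure such triples with the norm
$$z_i=|Z_i|=(\eta w_i^2+s_i^2+|q_i|^2)^{1/2},$$
and we set $\hat z=\max_iz_i$ and $\omega=|w|+\sum_j|w_j|s_j^2$. Note that $|w_i|\le z_i/\theta\lesssim z_i$.

Write $w_i(0)=\bar w(0)+g_iw_0^*$. We use the law of large numbers, sub-Gaussian tail bounds, and the bound $O(\sqrt{\log m/d})$ on all initial inner products. They show that, with probability tending to one,
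$$|\bar w(0)|\lesssim\tfrac1m\asymp w_0^*,\quad |g|_\infty\lesssim\sqrt{\log m},\quad |g|_4^4\lesssim m,\quad \max_i(|s_i(0)|+|q_i(0)|)\le m^{-5/4}.$$
We work on this event. For a small constant $\kappa_0$, our estimates will be made under the condition
$$\hat z\le\kappa_0,\qquad \sum_j|w_j|z_j^2\le\kappa_0,\qquad \|Q\|\le2.\tag{H}$$

**Lemma 6.1.** *As long as (H) holds, $L+\omega\lesssim1$, $|\bar w|\lesssim1/m$ and $|h|\le\sqrt2\,|b|$. Moreover,*
$$|E-L|\lesssim\sum_i|w_i|(s_i^2+\omega z_i^2),$$
$$n_i=\nu s_i^2+O(|s_i|^3+\omega z_i^2),\qquad n_i'=w_i\big(2\nu s_i+O(s_i^2+\omega z_i)\big),$$
$$|n_i''|\lesssim|M_i|+\|M\|z_i,\qquad |M_i|\lesssim|w_i|\big(|w_i|+G|s_i|+s_i^2+\omega z_i\big),$$
$$|\dot u_i-w_i(p_1u_*-b)|\lesssim|w_i|\big(|w_i|+|s_i|+\omega z_i\big),\tag{6.2}$$
$$\|M\|\lesssim\min\big\{|w|_\infty,\ |w|_\infty^2+(|w|_\infty+L)\hat z^2\big\},\qquad \|Q\|\le(1+o(1))\exp\Big(2\int\|M\|\Big),\tag{6.3}$$
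*where the last integral starts at initialization.*

*Proof.* For $i\ne j$ we have $|r_{ij}|\le|s_is_j|+|q_{ij}|\le1/2$. Hence, with sums over $j\ne i$,
$$\sum|w_j|r_{ij}^2\lesssim\omega z_i^2,\qquad \sum|w_jr_{ij}s_j|\lesssim\omega z_i,\qquad \sum w_j^2r_{ij}^2\lesssim|w|^2z_i^2.$$
Since $U(r)=O(r^2)$ and $V(r)=\nu r^2+O(|r|^3)$, this gives the estimates on $n_i$ and $E-L$. In particular $L\le E(0)+C(1+|w|)$, so that $L+\omega\lesssim1$. As $\sigma_0\ne0$, it follows that $|\bar w|\lesssim1/m$. Also $|h|^2\le\|Q\|\,|b|^2$.

Next,
$$\langle H_i,u_i\rangle=(p_1+V'(s_i))s_i-w_i-q_i\cdot w+O(\omega z_i^2).$$
With the three sums above, this gives the estimates on $M_i$, $n_i'$ and $n_i''$. It also gives (6.2), because $|\sum_jM_{ij}v_j|\le\sqrt2|M_i|$.

The diagonal entries of $M$ are $O(|w|_\infty(|w|_\infty+\sqrt L\hat z+\hat z^2))$. Its off-diagonal part has Frobenius norm $O(\sum_iw_i^2s_i^2+|w|_\infty|w|\hat z)$. Both bounds on $\|M\|$ follow.

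Finally, for $x\in\mathbb R^d$, the vector $\mathsf v=(\langle v_i,x\rangle)_i$ solves $\dot{\mathsf v}=-(ww^\top+M)\mathsf v$, so $|\mathsf v|$ grows at rate at most $\|M\|$. Initially $\|Q\|=1+o(1)$. ∎

We view (6.1) as an instance of the following linear system for $Y=(Y_1,Y_2,Y_3)\in\mathbb R\times\mathbb R\times\mathbb R^m$, in which $p_1,w,h$ are those of the true flow:
$$\begin{aligned}\eta\dot Y_1&=p_1Y_2-\Lambda Y_1-(Y_1+Y_3\cdot w)+k_1,\\ \dot Y_2&=p_1Y_1+k_2,\\ \dot Y_3&=-Y_1h-(Y_1+Y_3\cdot w)w+k_3.\end{aligned}\tag{6.4}$$
Without the forcing $k$, the derivative of $\frac12|Y|^2$ is
$$\mathcal Q(Y)=Y_1(2p_1Y_2-Y_3\cdot h)-\Lambda Y_1^2-(Y_1+Y_3\cdot w)^2\le2G|Y_1||Y|-\Lambda Y_1^2.\tag{6.5}$$
The growth rate $\gamma=\sup_Y\mathcal Q(Y)/|Y|^2$ therefore satisfies
$$0\le\gamma\le\min(G^2/\Lambda,\ 2G/\theta).\tag{6.6}$$
Let $Z^*=(w^*,s^*,q^*)$ be the unforced solution starting from $(w_0^*,0,0)$. Then $Y^i=Z_i-\bar Z-g_iZ^*$ solves (6.4), and its forcing is $(n_i,n_i',n_i'')$ minus the average of this triple over $i$. The term $p_0$ has cancelled.

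**Lemma 6.2.** *Assume (H). Every solution of (6.4) satisfies*
$$\tfrac{d}{d\tau}|Y|\le\gamma|Y|+|k_1|/\theta+|k_2|+|k_3|.\tag{6.7}$$
*On any interval $I$ with $\int_IG^2\lesssim1$, it also satisfies*
$$\sup_I|Y|+\|Y_1\|_{L^2(I)}\lesssim|Y(\min I)|+\|k_1\|_{L^2(I)}+\|k_2\|_{L^1(I)}+\|k_3\|_{L^1(I)}.\tag{6.8}$$
*For the neurons themselves,*
$$\tfrac d{d\tau}z_i^2+\Lambda w_i^2\le C\big(G^2+s_i^2+\omega^2z_i^2+\|M\|\big)z_i^2+Cp_0^2,\tag{6.9}$$
*and, for any choice of the time origin,*
$$|\bar Z(\tau)|\lesssim|\bar Z(0)|+\frac1m\Big(\theta+\sqrt\tau+\int_0^\tau G\Big)+\max_i\int_0^\tau(|n_i'|+|n_i''|).\tag{6.10}$$

*Proof.* Inequality (6.7) follows from the definition of $\gamma$. By (6.5) and Young's inequality,
$$\tfrac d{d\tau}|Y|^2+\Lambda Y_1^2\le C\big(G^2|Y|^2+k_1^2+|Y|(|k_2|+|k_3|)\big),$$
and Gronwall's lemma gives (6.8).

By (6.5) and Lemma 6.1,
$$\tfrac12\tfrac d{d\tau}z_i^2\le-(\Lambda-Cz_i)w_i^2+|w_i|\big(|p_0|+Cz_i(G+|s_i|+\omega z_i)\big)+C\|M\|z_i^2.$$
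This gives (6.9) if $\kappa_0$ is small.

For (6.10), we average (6.1) over $i$. We get $\dot{\bar s}=p_1\bar w+\overline{n'}$ and
$$\tfrac12\tfrac d{d\tau}|\bar q|^2\le\bar w^2/4+|\bar q|\big(|\bar w||h|+|\overline{n''}|\big).$$
It remains to integrate, using $|\bar w|\lesssim1/m$. ∎

The collective quantities will be controlled through
$$S=|s_\perp|^2,\qquad N=|s|_4^2+\omega(|z|_4^2+\hat z),\qquad \rho=\Lambda w-p_0\mathbf 1-p_1s=n-h-\eta\dot w.$$

**Lemma 6.3.** *Assume (H) and $S>0$. Then $w\cdot s_\perp=1-p_1+O(|\bar s|)$, and*
$$|E-L|\lesssim|w|N,\qquad |\rho|\lesssim N+G+\sqrt{\eta D},\tag{6.11}$$
$$p_1S=\Lambda\,w\cdot s_\perp-s_\perp\cdot\rho,\qquad p_0=\Lambda\bar w-p_1\bar s-\bar\rho,\tag{6.12}$$
$$G\,|w\cdot s_\perp|\le\sqrt{SD}+C|w|N,\qquad \tfrac12\dot S=p_1\,w\cdot s_\perp+O(|w|N),\tag{6.13}$$
$$0\le|w|^2-\frac{(w\cdot s_\perp)^2}S\lesssim\frac1m+|\rho|^2,\qquad 2L\ge\frac{\Lambda(1-C|\bar s|)}{S+\Lambda}.\tag{6.14}$$

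*Proof.* We have $w\cdot s_\perp=1-p_1-m\bar w\bar s$, and (6.11) follows from Lemma 6.1. Pairing the definition of $\rho$ with $s_\perp$ and with $\mathbf 1$ gives (6.12).

By (6.2) and Hölder's inequality,
$$\sum_is_{\perp,i}\dot u_i=(w\cdot s_\perp)(p_1u_*-b)+O(|w|N).$$
The left side has norm at most $\sqrt{SD}$, and its component along $u_*$ is $\dot S/2$. This proves (6.13).

The projection of $w$ onto the orthogonal complement of $\mathbf 1$ and $s$ has norm at most $|\rho|/\Lambda$, which gives the first part of (6.14). For the second, minimize $p^2+\Lambda(1-m\bar w\bar s-p)^2/S$ over $p$. ∎

We will also use two crude consequences of Lemma 6.1 and (6.1):
$$|n_i|/\theta+|n_i'|+|n_i''|\lesssim\hat z^2/\theta,\qquad \eta\dot p_0=-\sigma_0^2m\big(p_0+O(\hat z)\big).\tag{6.15}$$

### 6.2. Learning the constant and linear components

**Lemma 6.4.** *There is a time $\tau_0\lesssim\theta\log m$ such that (H) holds on $[0,\tau_0]$, with $\sum_j|w_j|z_j^2=o(1)$ and $\int\|M\|=o(1)$. At time $\tau_0$, we have $E\le\frac12-c$ and*
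$$s^*\asymp|Z^*|\asymp\sqrt{\theta/m},\qquad |Z_i-g_iZ^*|\le m^{-c}\sqrt{\theta/m},\qquad |p_0|\lesssim\sqrt{\theta/m}\,\log m.$$

*Proof.* Let $A=\frac\theta m\exp\int_0^\tau\gamma$ and $X=A\sqrt{m/\theta}$. Let $\tau_0$ be the first time at which $X$ equals a small constant $\kappa_1$. Until $\kappa_1$ is fixed, implicit constants do not depend on it. We work up to the first time at which $\tau=\tau_0$, $\hat z=A\log m$, $p_1=1/2$, or (H) fails.

Testing $\mathcal Q$ on $(c/\theta,1,0)$ and using (6.6) gives $\gamma\asymp1/\theta$. Hence $\tau\lesssim\theta\log m$, $\theta+\tau\lesssim mA$, and $\int_0^\tau A^j\lesssim\theta A^j$ for $j=1,2$. By (6.7), (6.10) and (6.15),
$$|Z^*|\lesssim A,\qquad |Y^i|\lesssim A(m^{-1/4}+A\log^2m),\qquad |\bar Z|\lesssim\frac{\theta+\tau}m+A^2\log^2m.$$
Since $A\lesssim m^{-\delta/4}$, we obtain $z_i\lesssim(1+|g_i|)A$. It follows that
$$|w|\lesssim X/\sqrt\theta,\qquad |1-p_1|\lesssim X^2,\qquad \sum_j|w_j|z_j^2=o(1),\qquad \int\|M\|\lesssim\int\hat z/\theta=o(1).$$
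So $\tau_0$ is reached first, and the bound on $Z_i-g_iZ^*$ holds there. The bound on $p_0$ follows from (6.15), because $\tau_0\gtrsim\theta$.

We now compare (6.4) with the autonomous system obtained by setting $p_1=1$ and $w=h=0$. The two generators differ by $O(X/\theta)$ in operator norm, and the time integral of this difference is $O(\kappa_1)$.

The autonomous generator is self-adjoint. Its only positive eigenvalue $\gamma_0\asymp1/\theta$ solves $\eta\gamma_0^2+(\Lambda+1)\gamma_0=1$, with eigenvector $(\gamma_0,1,0)$. The component of $Z^*(0)$ along this eigenvector is positive and of order $\theta/m$. Since $\int_0^{\tau_0}\gamma=\gamma_0\tau_0+O(\kappa_1)\to\infty$, Duhamel's formula gives
$$Z^*(\tau_0)=A'\big((\gamma_0,1,0)+O(\kappa_1)\big),\qquad A'\asymp A(\tau_0).$$

At time $\tau_0$, we therefore have $w\cdot s\asymp\kappa_1^2$ and $|w|^2=(1+O(\kappa_1))\gamma_0\,w\cdot s$. We also know that $|b|^2\le(1+o(1))|w|^2$ and $(\Lambda+1)\gamma_0\le1$. For small $\kappa_1$, this yields
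$$2L\le(1-w\cdot s)^2+(1+O(\kappa_1))\,w\cdot s+o(1)\le1-\tfrac12\,w\cdot s.$$
We fix such a $\kappa_1$, and conclude using $E-L=o(1)$. ∎

**From now on, we move the origin of time to $\tau_0$.** Since $E$ is nonincreasing, $p_1^2\le1-c$ at every later time at which $E-L=o(1)$. If (H) holds and $\bar s=o(1)$ as well, then
$$w\cdot s_\perp\gtrsim1,\qquad\text{and hence}\qquad S|w|^2\gtrsim1.\tag{6.16}$$
Set
$$\beta(\tau)=\frac{(\eta+\tau)^{1/4}}{\sqrt m},\qquad \xi(\tau)=\frac{\tau^{3/4}}{\sqrt m},\qquad \tau_1=\frac{\max(m^{2/3},\sqrt{\theta m})}{\log^8m}.$$
Our next goal is to prove that, on $[0,\tau_1]$,
$$|Z_i-g_iZ^*|\lesssim\beta\log^{-4}m,\qquad s^*\asymp|Z^*|\asymp\beta,\qquad \sum_j|w_j|z_j^2+\int\|M\|=o(1).\tag{6.17}$$
These bounds imply (H) and $\hat z\le\beta\log m$ with room to spare. By continuity, we may assume these two conditions when proving them.

**Lemma 6.5.** *The bounds (6.17) hold on $[0,\eta\wedge\tau_1]$. If $\eta\le\tau_1$, then $S(\eta)\asymp\theta$ and $E(\eta)\lesssim1/\theta$.*

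*Proof.* On this interval, $\beta\asymp\sqrt{\theta/m}$ and $\tau\le\sqrt{\theta m}\log^{-6}m$. The latter bound is clear if $\theta\ge m^{1/3}$, and otherwise follows from $\tau\le\eta^{1/4}\tau_1^{3/4}$.

Let $\iota=\sqrt{\theta/m}\log^3m$, so that $\iota=o(1)$ and $\tau\iota\le\theta$. The quantities $\hat z$ and $m\hat z^3/\theta$ are $O(\iota)$. Hence so are $\sum_j|w_j|z_j^2$, $E-L$ and, by (6.15), $p_0$. In particular (6.16) applies.

Let $J=p_0^2/\sigma_0^2+G^2$ and $\mathbf p=p_0\mathbf 1+p_1s-h$. Using $\eta\dot w=\mathbf p-\Lambda w+n$ and (6.2), we find
$$\tfrac12\dot J=-\mathbf p\cdot\dot w-\sum_iw_i\langle p_1u_*-b,\dot u_i\rangle\le\frac{|\Lambda w-n|^2}{4\eta}-|w|^2G^2+C|w|^2G\hat z.$$
By (6.16), $1\lesssim m\hat z^2|w|^2$, so that $|n|^2/\eta\lesssim m\hat z^4/\eta\lesssim|w|^2\iota^2$. Thus
$$\dot J\le|w|^2\big(-J+C\theta^{-2}+C\iota^2\big).$$
With $\Sigma=\int_0^\tau|w|^2$, this integrates to
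$$G\le\sqrt J\lesssim\exp(-\Sigma/2)+\theta^{-1}+\iota.$$

By (6.1), $|\dot S|\lesssim G+\iota$. Since $S(0)\lesssim\theta$, another use of (6.16) gives
$$S(\tau)+\int_0^\tau G\lesssim\theta+\int_0^\tau S\,|w|^2\exp(-\Sigma/2).$$
The integral of $|w|^2\exp(-\Sigma/2)$ is at most $2$. Gronwall's lemma therefore gives $S+\int G\lesssim\theta$, and then $\int\gamma\lesssim1$ by (6.6).

Now (6.7), (6.10) and (6.15) give $|Z^*|\lesssim\beta$ and
$$|Y^i|+|\bar Z|\lesssim m^{-c}\beta+\tau\beta^2\theta^{-1}\log^2m\lesssim\beta\log^{-4}m.$$
Also $\int\|M\|\lesssim\tau\beta\theta^{-1}\log m=o(1)$. It follows that $|w|^2\lesssim1/\theta$, so $S\gtrsim\theta$ and $|s^*|\gtrsim\beta$. By continuity, $s^*$ stays positive.

If $\eta\le\tau_1$, then $\iota\le1/\theta$ and $\Sigma(\eta)\gtrsim\int_0^\eta S^{-1}\gtrsim\theta$. This gives $E(\eta)\lesssim1/\theta$. ∎

### 6.3. The plateau

In this subsection $\eta\le\tau_1$, since otherwise (6.17) is already proved. This forces $\tau_1=m^{2/3}\log^{-8}m$, so that $\xi(\tau_1)=\log^{-6}m$. Define
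$$\zeta=\min(\xi\log^2m,\ \log^{-1/4}m),\qquad e_0=(\eta/\tau)^{1/4},\qquad e=e_0+\zeta.$$
The function $e$ varies by a bounded factor on each interval $[\tau,2\tau]$, and its sum over the dyadic times in $[\eta,m^{2/3}]$ is bounded.

**Lemma 6.6.** *Let $\tau'\le m^{2/3}$. Suppose that (H) holds up to $\tau'$, and that $N\lesssim\zeta\tau^{-1/4}$ on $[\eta,\tau']$. Then, on that interval, $S\asymp\sqrt\tau$, $E\asymp L\asymp\tau^{-1/2}$, and*
$$S=2\sqrt{\Lambda\tau}\,(1+O(e)),\qquad E=\tfrac14\sqrt{\Lambda/\tau}\,(1+O(e)).\tag{6.18}$$
*For every subinterval $I=[\tau,\tilde\tau]$ with $\tilde\tau\le2\tau$,*
$$\int_IG^2\le\frac\Lambda4\log\frac{\tilde\tau}\tau+Ce,\qquad \int_I|\rho|^2\lesssim e^2\sqrt\tau.\tag{6.19}$$

*Proof.* We have $|\bar s|\le m^{-1/4}|s|_4\le m^{-1/4}$ and $E-L=o(1)$, so (6.16) applies. By (6.13) and (6.11),
$$G^2\lesssim SD+|w|^2N^2,\qquad G^2+|\rho|^2\lesssim N^2+(\eta+S)D.\tag{6.20}$$

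**The order of $S$.** We work as long as $S\le C_1\sqrt\tau$, for a large constant $C_1$. By (6.16), $N+m^{-1/2}=o(|w|)$. This is the only use of $C_1$, so the constants below do not depend on it.

It follows that $E=(1+o(1))L$. Lemma 6.5 then gives $|w|^2+\int_\eta^\tau D\lesssim1/\theta$, and so $S\gtrsim\theta$. For a suitable $C$, the quantity
$$B=S+C\theta-\eta|w_\perp|^2$$
therefore satisfies $B\asymp S$. It is a variant of the balance between layers that linear networks conserve [7]. By (6.13) and (6.1), the terms containing $p_1$ cancel in its derivative:
$$\tfrac12\dot B=|b|^2+\Lambda|w|^2+O\big(|w|(N+m^{-1/2})\big)\asymp|w|^2.$$
By (6.14), (6.16) and (6.20), we deduce that
$$1/B\lesssim\dot B\lesssim1/B+(\eta+B)D.$$
The first inequality gives $B\gtrsim\sqrt\tau$. The second then gives $B\lesssim\sqrt\tau$, by Gronwall's lemma and $\int D\lesssim1/\theta$. Choosing $C_1$ large, we conclude that $S\asymp\sqrt\tau$ throughout, and that $E=L(1+O(\zeta))$.

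**The order of $E$.** We have $E\asymp L\gtrsim|w|^2\gtrsim\tau^{-1/2}$. For an upper bound on $L$, we estimate $p_0$ by (6.12) and $|w|^2$ by (6.14), and use $G/S\le G^2+S^{-2}$. Together with (6.20) and the lower bound in (6.14), this gives
$$\frac\Lambda{2S}(1-Ce)\le E\le\frac\Lambda{2S}(1+Ce)+C\sqrt{\eta\tau}\,D.\tag{6.21}$$
When $e_0$ is small, we average the upper bound over $[(1-e_0)\tau,\tau]$. Since $E$ is positive and nonincreasing,
$$E(\tau)\le(1+Ce)\max_{[(1-e_0)\tau,\tau]}\frac\Lambda{2S}+Ce_0E(\tau/2).\tag{6.22}$$
For bounded $\tau/\eta$, we have $E(\tau)\le E(\eta)\lesssim\tau^{-1/2}$. Once $Ce_0\le1/2$, (6.22) propagates this bound from each dyadic interval to the next.

**Sharp estimates.** We now have $\int_ID\lesssim\tau^{-1/2}$. So (6.20) gives $\int_IG^2\lesssim1$ and the second part of (6.19). By (6.12) and (6.13),
$$\tfrac14\tfrac d{d\tau}S^2=\Lambda(w\cdot s_\perp)^2+O(\sqrt S|\rho|+\zeta)=\Lambda+O\big(G+m^{-1/4}+\sqrt S|\rho|+\zeta\big).$$
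The error has integral $O(e\tau)$ on $I$. Summing over dyadic intervals gives (6.18) for $S$. Then (6.21) and (6.22) give (6.18) for $E$.

Since $G\lesssim\tau^{-1/4}$, we have $w\cdot s_\perp=1+O(e)$, and (6.13) becomes
$$G\le(1+Ce)\sqrt{SD}+C\zeta\tau^{-1/2}.$$
Finally, (6.18) and an integration by parts give
$$\int_ISD=-(1+O(e))\int_I2\sqrt{\Lambda\tau}\,dE=\frac\Lambda4\log\frac{\tilde\tau}\tau+O(e).$$
This proves the first part of (6.19). ∎

**Proposition 6.7.** *The bounds (6.17) hold on $[0,\tau_1]$, and Lemma 6.6 applies with $\tau'=\tau_1$.*

*Proof.* We work on $[\eta,\tau_1]$, as long as (H) holds and $\hat z\le\mathsf z:=\beta\log m$. Then $N\lesssim\sqrt m\,\mathsf z^2\lesssim\zeta\tau^{-1/4}$, so Lemma 6.6 applies. By (6.6) and (6.19), the propagator of (6.4) between any two times $\tau\le\tilde\tau$ in this range has norm $O((\tilde\tau/\tau)^{1/4})$. In particular $|Z^*|\lesssim\beta$.

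Consider a dyadic interval $I$ starting at $\tau$, and let $W_I=\max_i\|w_i\|_{L^2(I)}$. By Lemma 6.1,
$$\|n_i\|_{L^2(I)}+\|n_i'\|_{L^1(I)}+\|n_i''\|_{L^1(I)}\lesssim\mathsf z\sqrt\tau\,(\mathsf z+W_I)+\mathsf z^3\tau.$$
Note that $\mathsf z\sqrt\tau\lesssim\log^{-5}m$. Applying (6.8) to $Z_i-\bar Z$ gives $W_I\lesssim\sqrt\tau/m+\mathsf z+o(W_I)$, and so $W_I\lesssim\mathsf z$. The forcing on $I$ therefore has size $O(\mathsf z^2\sqrt\tau)=O(\beta\xi\log^2m)$.

We bound the response to the forcing on each $I$ by (6.8), propagate it, and sum over $I$. Since $\xi$ grows geometrically along the dyadic times,
$$|Y^i|\lesssim\beta(\log^{-4}m+\xi\log^2m)\lesssim\beta\log^{-4}m.$$
By (6.10) and $\int_0^\tau G\lesssim\sqrt\tau$, the same bound holds for $\bar Z$.

As $S\asymp m\beta^2$, we get $|s^*|\asymp\beta$, so $s^*$ stays positive. Finally, $\int_\eta^\tau\|M\|\lesssim\mathsf z^2\tau=o(1)$ and $\sum_j|w_j|z_j^2\lesssim\sqrt m\,\mathsf z^2=o(1)$. ∎

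*Proof of Theorem 3.1.* Up to time $\tau_1$, we have $|\mathcal C|\lesssim\sum_j|w_j|s_j^2=o(1)$. By (5.1), this gives (a). At the times considered in (b), $e=o(1)$, and the shift $\tau_0\lesssim\eta+\log^2m$ is negligible. By (6.17) and (6.18),
$$s^*=(1+o(1))(4\Lambda\tau)^{1/4}m^{-1/2}.\tag{6.23}$$
Both formulas follow on returning to the original variables. ∎

### 6.4. The race between the largest overlaps

We now work under the assumptions of Theorem 3.3, so that $\eta\lesssim m^{2/3-\delta}$. Relabel the neurons so that $g_1\ge\dots\ge g_m$. By standard facts on Gaussian order statistics, with probability tending to one,
$$g_1\sim-g_m\sim\sqrt{2\log m},\qquad g_1-g_2\ge1/\log m,\qquad \#\{j:g_j\ge g_1/2\}\le m^{4/5}.$$
Let $\tau_*$ be defined by
$$4\nu\Lambda^{-1/4}\xi(\tau_*)\sqrt{\log m}=\Theta_\infty.$$
Under the changes of variables of Section 5, this is the time $t_*$.

**Proposition 6.8.** *There are times $\tau_1<\tau_2^-<\tau_2$, the last two equal to $(1+o(1))\tau_*$, and a constant $C_2$, such that Lemma 6.6 applies with $\tau'=\tau_2$ and*
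$$s_1(\tau_2)\ge m^{-1/3}\exp(c\sqrt{\log m}),\qquad z_1(\tau_2^-)+\max_{j\ge2}z_j(\tau_2)\le m^{-1/3}\log^{C_2}m.$$
*Moreover, $S|s|_4^4=o(1)$ at time $\tau_2$.*

*Proof.* Let $[\tau_1,\tau_2]$ be the maximal interval on which (H) and the following four conditions hold:
$$\tau\le2\tau_*,\qquad |s|_4^2\le\sqrt{\tau/m}\,\log^{1/4}m,$$
$$\hat z\le m^{-1/3}\exp(\log^{2/3}m),\qquad \max_i\int_{\tau_1}^\tau s_i^2\le\sqrt{\log m}.$$
We will show that only the last one can become an equality.

On this interval, we write $X\prec Y$ if $|X|\le m^{o(1)}Y$. For $p=1,2$, we write $X\prec_pY$ if $(m^{-2/3}\int_{\tau_1}^{\tau_2}|X|^p)^{1/p}\prec Y$. All bounds are uniform in $i$.

**A priori bounds.** We have $N\prec m^{-1/6}$ and $L\lesssim E(\tau_1)+N^2$, so $\omega+\sqrt L\prec m^{-1/6}$. Since $\xi\lesssim\log^{-1/2}m$, the condition on $|s|_4$ then gives $N\lesssim\zeta\tau^{-1/4}$. Thus Lemma 6.6 applies, and
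$$|s|\prec m^{1/6},\qquad S^{-1}\prec m^{-1/3},\qquad \int_{\tau_1}^{\tau_2}G^2\lesssim\log\log m,\qquad \sqrt D\prec_2m^{-1/2}.$$
By (6.1),
$$\eta\dot w_{\perp,i}=-(\Lambda+1)w_{\perp,i}+O(\hat z\sqrt L+\hat z^2).$$
We integrate from $\tau_1/2$, which exceeds $\eta$ by a power of $m$. Together with (6.3), this gives
$$|w|_\infty+|h|_\infty\prec m^{-1/2},\qquad \|M\|+|n_i''|\prec m^{-1}.$$
By (6.12), (6.19) and $|\bar s|\le m^{-1/4}|s|_4$, we have $\int_{\tau_1}^{\tau_2}p_0^2\lesssim m^{-2/3}\log m$. So (6.9) gives
$$z_i(\tau)^2+\int_{\tau_1}^\tau w_i^2\le m^{-2/3}(\log^Cm)\exp\Big(C\int_{\tau_1}^\tau s_i^2\Big).\tag{6.24}$$
In particular $w_i\prec_2m^{-2/3}$. Moreover, (H) and the condition on $\hat z$ hold with room to spare.

**Reduction to the idealized system.** Let $F$ be as in (5.2), with
$$\alpha_1=\frac{\Lambda-\nu\,s_\perp\cdot s^2}S,\qquad \alpha_0=-\alpha_1\bar s-\frac{\nu|s|^2}m.$$
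We have $\rho-\nu s^2=(n-\nu s^2)-h-\eta\dot w\prec_2m^{-1/6-\delta/2}$. Hence (6.12) gives
$$p_1-\alpha_1\prec_2m^{-1/3-\delta/2},\qquad p_0-\alpha_0\prec_2m^{-2/3-\delta/2}.$$

We eliminate $\eta\dot w_i$ and $h_i$ together by introducing $\psi_i=\eta w_i-q_i\cdot s$. It satisfies $|\psi_i|\le(\theta+|s|)z_i\prec m^{-\delta/2}$. By (6.1),
$$\dot\psi_i=p_0+p_1s_i+n_i-\Lambda w_i+\big[-p_1h_i+w_i\,h\cdot s-n_i''\cdot s-q_i\cdot\dot s\big].$$
Since $|p_1|+|h|\lesssim G\prec_2m^{-1/3}$ and $|\dot s|\le\sqrt D$, each term in the bracket is $\prec_1m^{-5/6}$. So is $n_i-\nu s_i^2$. Therefore
$$\Lambda w_i+\dot\psi_i-F(s_i)\prec_1m^{-2/3-\delta/2},\qquad \dot s_i-w_iF'(s_i)\prec_1m^{-1-\delta/2}.$$

The function $F'(s_i)=\alpha_1+2\nu s_i$ and its total variation in time are both $\prec m^{-1/3}$. Indeed, $\dot s_i\prec_1m^{-1}$, the gradient of $\alpha_1$ with respect to $s$ is $\prec m^{-1/2}$, and $\int|\dot s|\prec m^{1/6}$. It follows that the corrected overlap $\tilde s_i=s_i+\psi_iF'(s_i)/\Lambda$ satisfies
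$$\tilde s_i-s_i\prec m^{-1/3-\delta/2},\qquad \Lambda\dot{\tilde s}_i-F(\tilde s_i)F'(\tilde s_i)\prec_1m^{-1-\delta/2}.\tag{6.25}$$

**Solving the idealized system.** Let $P=\frac12\sqrt{\Lambda/\tau}$, and write $\alpha_1=P(1+\pi_1)$ and $\nu\alpha_0=P^2\pi_0$. By (6.18) and $|s_\perp\cdot s^2|\le\sqrt S|s|_4^2$, we have $|\pi_1|\lesssim\log^{-1/4}m$.

By Lemma 6.1, $m\dot{\bar s}=p_1m\bar w+2\nu\,w\cdot s+o(1)=O(1)$. With (6.17), this gives $|\bar s|\lesssim\beta\log^{-4}m+\tau/m$. Hence $|\pi_0|\lesssim\xi\log^{-1/2}m$.

Set $y_i=\nu\tilde s_i/P$, and take $\lambda=\log\xi$ as the time variable. It ranges over an interval of length $O(\log\log m)$. Equation (6.25) becomes
$$3\frac{dy_i}{d\lambda}=y_i(3+3y_i+2y_i^2)+\mathsf B(y_i)+\mathsf r_i,\qquad \int|\mathsf r_i|\,d\lambda\prec m^{-\delta/2},\tag{6.26}$$
where the polynomial
$$\mathsf B(y)=\pi_0(1+\pi_1+2y)+(2\pi_1+\pi_1^2)y+3\pi_1y^2$$
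is the same for all neurons.

Let $\Theta$ be the function of Lemma A.1, and set $\vartheta_i=\Theta(y_i)/\xi$. Then
$$\frac{d\vartheta_i}{d\lambda}=\frac{\Theta'(y_i)}{3\xi}\big(\mathsf B(y_i)+\mathsf r_i\big),\qquad \frac{|\Theta'\mathsf B|(y_i)}\xi\lesssim\frac{1+|\vartheta_i|}{\log^{1/4}m}.\tag{6.27}$$
By (6.17) and (6.23), $\vartheta_i(\tau_1)=\nu'g_i+O(\log^{-4}m)$, where $\nu'=(1+o(1))2^{3/2}\nu\Lambda^{-1/4}$ does not depend on $i$. Gronwall's lemma gives
$$\Theta(y_i)=\xi\big(\nu'g_i+o(1+|g_i|)\big),\qquad \Theta(y_1)=(1+o(1))\,\Theta_\infty\,\frac{\xi(\tau)}{\xi(\tau_*)}.\tag{6.28}$$
Since $\Theta<\Theta_\infty$, it follows that $\tau_2\le(1+o(1))\tau_*$.

If $g_j<g_1/2$, then (6.28) places $\Theta(y_j)$ between $-(1+o(1))\Theta_\infty$ and $(\frac12+o(1))\Theta_\infty$. Lemma A.1 then gives $|y_j|\lesssim\xi(1+|g_j|)$, and so $\int y_j^2\,d\lambda\lesssim1$.

There are at most $m^{4/5}$ other neurons, and each has $y_j\prec1$. Hence $|y|_4^4\lesssim m\xi^4$, that is, $|s|_4^2\lesssim\sqrt{\tau/m}$. The condition on $|s|_4$ thus holds with room to spare, and $S|s|_4^4\lesssim\xi^2=o(1)$.

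**Only the first neuron diverges.** If $g_j\ge g_1/2$, then $y_j\gtrsim\xi$, and (6.26) gives $dy_j/d\lambda\ge c\,y_j(1+y_j^2)-|\mathsf r_j|$. Differentiating $\arctan y_j$ and $\log(1+y_j^2)$, we obtain
$$\int y_j\,d\lambda\lesssim1,\qquad \int_{\lambda(\tau_1)}^{\lambda(\tau)}y_j^2\,d\lambda\lesssim1+\log(1+y_j(\tau)).\tag{6.29}$$
By Lemma A.1, $|(\Theta'\mathsf B)'(y)|\lesssim(1+|y|)\Theta'(y)\log^{-1/4}m$. Subtracting two of the equations (6.27) therefore gives
$$\Big|\frac d{d\lambda}(\vartheta_1-\vartheta_j)\Big|\lesssim\frac{1+y_1+y_j}{\log^{1/4}m}\,|\vartheta_1-\vartheta_j|+\frac{|\mathsf r_1|+|\mathsf r_j|}\xi.$$
By (6.29), the initial gap is preserved: $\vartheta_1-\vartheta_j\gtrsim1/\log m$ for these $j\ge2$. Hence
$$\Theta_\infty-\Theta(y_j)\gtrsim\xi/\log m\ge\log^{-7}m,$$
so that $y_j\lesssim\log^4m$.

Now $\int s_j^2\,d\tau\lesssim1+\int y_j^2\,d\lambda$, which is $O(\log\log m)$ for every $j\ge2$. The interval must therefore end because $\int s_1^2=\sqrt{\log m}$. By (6.29), $y_1(\tau_2)\ge\exp(c\sqrt{\log m})$.

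Let $\tau_2^-$ be the first time at which $y_1=\log m$. By (6.28), both $\tau_2^-$ and $\tau_2$ are $(1+o(1))\tau_*$. The bounds on $z_1(\tau_2^-)$ and $z_j(\tau_2)$ follow from (6.24) and (6.29). ∎

### 6.5. The escape

**Proposition 6.9.** *For every sufficiently small constant $s_\star>0$, the overlap $s_1$ first reaches $s_\star$ at a time $\tau_3=(1+o(1))\tau_*$. On $[\tau_2,\tau_3]$, we have $s_1>0$ and $\max_{j\ge2}z_j\le m^{-1/3}\log^Cm$. The time between the first passages at $s_\star/2$ and at $s_\star$ is $O(\theta/s_\star+s_\star^{-2})$.*

*Proof.* For $\tau\ge\tau_2^-$, define
$$\ell(\tau)=\max_{[\tau_2^-,\,\tau\vee\tau_2]}|s_1|,\qquad D_1(\tau)=\int_{\tau_2^-}^\tau(\Lambda w_1^2+h_1^2),\qquad \Delta(\ell)=\max(\theta/\ell,\ \ell^{-2}).$$
Let $\ell_0=\ell(\tau_2)$ and $S_2=S(\tau_2)\asymp(m/\log m)^{1/3}$. We write $\varpi$ for any quantity bounded by $\exp(-c\sqrt{\log m})$.

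We will choose a large constant $K$, and then $s_\star$ small. Implicit constants depend on neither. We work as long as $|s_1|\le s_\star$ and the following conditions hold.

1. We have $z_1^2+D_1\le4\ell^2$.
2. For each $k\ge0$, the interval $I_k$ of times after $\tau_2$ at which $2^k\ell_0\le\ell<2^{k+1}\ell_0$ has length at most $K\Delta(2^k\ell_0)$.
3. After $\tau_2$, condition (H) holds, and every $j\ge2$ satisfies $z_j\le m^{-1/3}\log^{C_2+1}m$ and $|s_j-s_j(\tau_2)|\le m^{-1/3}/\log m$.

**The collective quantities.** In this step and the next, integrals start at $\tau_2$. By conditions 1 and 2,
$$\int_{I_k}|w_1|\lesssim2^k\ell_0\min\big(|I_k|/\theta,\ |I_k|^{1/2}\big)\lesssim K.$$
Summing over $k$, we get
$$\tau-\tau_2\le\varpi S_2^2,\qquad \int\ell^2\lesssim K(\theta+\log m)\le\varpi S_2,\qquad \int|w_1|\ell^2\lesssim K\ell(\tau)^2.\tag{6.30}$$

By condition 3 and Proposition 6.8, $S=(1+o(1))S_2$, $\sum_{j\ge2}s_j^4=o(1/S_2)$, $\sum_{j\ge2}z_j^4=o(1)$ and $\omega\lesssim|w|$. So (6.14), (6.18) and Lemma 6.1 give
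$$L\ge(1-o(1))E(\tau_2),\qquad |E-L|\le o(L)+C|w_1|\ell^2.$$
Let $\chi=S_2\ell^2/\Delta(\ell)=S_2\min(\ell^3/\theta,\ell^4)$, which is nondecreasing in time. Since $E\le E(\tau_2)\lesssim1/S_2$ and $|w_1|\lesssim\min(\ell/\theta,\sqrt L)$, we obtain
$$S_2L\lesssim1+\chi,\qquad S_2\int D\lesssim o(1)+\sqrt\chi+\chi.\tag{6.31}$$
In particular $N^2+L\lesssim S_2^{-1}+\ell^4$. Thus $\int N^2\le\varpi S_2$ and $w\cdot s_\perp\ge1/2$.

We bound $\int G^2$ in two pieces. While $\chi\le s_\star$, (6.13) and (6.31) give a contribution $O(\sqrt{s_\star})$. Afterwards, $G^2\le2L\lesssim\ell^2/(s_\star\Delta(\ell))$, and condition 2 gives a contribution $O(Ks_\star)$.

For $\|M\|$, we use (6.3) with $|w|_\infty\lesssim|w_1|+\max_{j\ge2}z_j$ and $L\lesssim S_2^{-1}+|w_1|\ell^2$, followed by condition 1 and (6.30). Altogether, for large $m$,
$$\int G^2\lesssim\sqrt{s_\star}+Ks_\star,\qquad \int\|M\|\lesssim Ks_\star^2.\tag{6.32}$$
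Also $\sum_j|w_j|z_j^2\lesssim|z|_4^2\lesssim s_\star^2$. So (H) holds with room to spare.

**The other neurons.** By (6.31), $\eta\int D\lesssim\eta/S_2+\theta\le\varpi S_2$. Hence $\int|\rho|^2\le\varpi S_2$ by (6.11), and (6.12) gives
$$\int p_1^2\le\varpi,\qquad \int p_0^2\le m^{-2/3}.$$
For $j\ge2$, (6.9) now gives $z_j^2+\int w_j^2\lesssim m^{-2/3}\log^{2C_2}m$. Consequently,
$$|s_j-s_j(\tau_2)|\lesssim\int|w_j|(|p_1|+z_j)\le\varpi m^{-1/3}.$$
Condition 3 therefore holds with room to spare.

**Energy balance for the first neuron.** Integrals now start at $\tau_2^-$. Let $W=\nu\int w_1s_1^2$. We multiply the three equations (6.1) by $w_1$, $s_1$ and $q_1$ respectively, and use $q_1\cdot w=h_1-w_1$. At all times up to $\tau$, this gives
$$s_1^2=4W+O(\mathcal E),\qquad \eta w_1^2+|q_1|^2+2D_1=2W+O(\mathcal E),\qquad |q_1|^2\lesssim D_1+\mathcal E,\tag{6.33}$$
where, by Lemma 6.1, we may take
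$$\mathcal E=z_1(\tau_2^-)^2+\int^\tau\Big[|w_1|\big(|p_0|+Gz_1+|w_1|z_1+(z_1+\omega)z_1^2\big)+\|M\|z_1^2\Big].$$

The initial term and the interval $[\tau_2^-,\tau_2]$ contribute $o(\ell_0^2)$ to $\mathcal E$. Indeed, on that interval $\int G^2=o(1)$ by (6.19). The proof of Proposition 6.8 also gives $\int p_0^2=o(\ell_0^2)$, $\int\|M\|=o(1)$ and $\int|w_1|(z_1+\omega)=o(1)$ there.

After $\tau_2$, we use condition 1, the Cauchy–Schwarz inequality, (6.30), (6.32) and $z_1+\omega\lesssim s_\star$. We conclude that $\mathcal E/\ell(\tau)^2$ is as small as we wish if $s_\star$ is small and $m$ is large. In particular, (6.33) gives $z_1^2+D_1\le2\ell^2$, which improves condition 1.

**The first neuron does not fall back.** We claim that $|s_1(\tau)|\ge c_1\ell(\tau)$ for $\tau\ge\tau_2$, where $c_1$ is a small constant. Suppose that this fails at time $\tau$, and write $\ell=\ell(\tau)$.

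By (6.33), $D_1(\tau)\lesssim c_1^2\ell^2+\mathcal E$. Since $D_1$ is nondecreasing, (6.33) then shows that at all earlier times
$$\eta w_1^2=s_1^2/2+O(c_1^2\ell^2+\mathcal E).$$
So $w_1$ does not vanish while $|s_1|\ge\ell/2$.

Consider the excursion of $|s_1|$ above $\ell/2$ on which it reaches $\ell$. It begins after $\tau_2^-$ and ends before $\tau$. On it, $w_1$ has a constant sign, so $W$ is monotone. But $s_1^2=4W+O(\mathcal E)$ goes from $\ell^2/4$ to $\ell^2$ and back, a contradiction. This proves the claim, and shows that $s_1$ stays positive.

**Doubling time.** We integrate the first equation of (6.1) over $I_k$, and write $\ell_k=2^k\ell_0$. The claim, condition 1 and the bounds on $\int G^2$ and $\int p_0^2$ give
$$\nu c_1^2\ell_k^2|I_k|\le\int_{I_k}\nu s_1^2\lesssim\theta\ell_k+|I_k|^{1/2}\ell_k+s_\star\ell_k^2|I_k|.$$
For small $s_\star$, this implies $|I_k|\le C_3\Delta(\ell_k)$, with $C_3$ independent of $K$. The choice $K=2C_3$ improves condition 2.

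The three conditions therefore persist until $s_1=s_\star$. By (6.30), this happens within time $\varpi S_2^2=o(\tau_*)$ of $\tau_2$. The last assertion follows from condition 2. ∎

*Proof of Theorem 3.3.* All overlaps are $o(1)$ up to time $\tau_2$, and $\tau_0=o(\tau_*)$. Part (b) is thus Proposition 6.9 with $s_\star=\kappa$. Up to time $\tau_2$ we also have $\mathcal C=o(1)$, which gives the lower bound in (a).

For the upper bound, fix $s_\star$ small enough that $V(s_\star)>0$ and $V'(s_\star)>0$. By the mean value theorem, there is $s^+\in(s_\star,1]$ such that $V\ge V(s_\star)/2$ on $[s_\star,s^+]$, and either $s^+=1$ or $V'(s^+)<0$.

Suppose that $\mathcal C<\kappa$ on $[\tau_3,\tau]$. Since $E\le E(\tau_2)=o(1)$, (2.2) gives $\|f-f_{\rm aff}\|_{L^2}^2\le3\kappa$ on this interval. By the Cauchy–Schwarz inequality and the square integrability of $\sigma$ and $\sigma'$,
$$\eta\dot w_1=V(s_1)+O(\sqrt\kappa),\qquad \dot s_1=w_1\big((1-s_1^2)V'(s_1)+O(\sqrt\kappa)\big).$$

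Let $\kappa$ be small. At the first passage time $\tau_3$ we have $\dot s_1\ge0$, so $w_1\ge0$. The two equations then show that $w_1$ increases and that $s_1$ stays in $[s_\star,s^+]$. Thus
$$D\ge\eta\dot w_1^2\ge V(s_\star)^2/(16\eta)$$
on $[\tau_3,\tau]$. The total dissipation is bounded, so $\tau-\tau_3=O(\eta)=o(\tau_*)$. ∎

*Proof of Corollary 3.5.* This flow is (2.1) with $a_i=mw_i$ and $\varepsilon=m^{-2}$, run in the time variable $mt$. In particular $\theta\asymp1$. We have $E>0$ up to time $\tau_2$, and $E(\tau_2)=o(1)$. For fixed $s_\star$, Proposition 6.9 shows that $s_1$ goes from $s_\star/2$ to $s_\star$ in bounded time. Hence
$$E(\tau_2)-E(\tau_3)\ge\int_{\tau_2}^{\tau_3}\dot s_1^2\ge c.$$
For small $\kappa$, the level $\mathcal R_{\rm aff}-\kappa$ is therefore reached between $\tau_2$ and $\tau_3$. ∎

## Appendix A. Auxiliary results on the idealized system

**Lemma A.1.** *Let $\Pi(y)=3+3y+2y^2$ and*
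$$\Theta(y)=y\sqrt{\frac3{\Pi(y)}}\,\exp\Big(-\frac32\int_0^y\frac{dr}{\Pi(r)}\Big).$$
*Then $y\Pi\Theta'=3\Theta$, and $\Theta(y)=y+O(y^2)$ near zero. On $\mathbb R$,*
$$\Theta'\asymp(1+|y|)^{-3},\qquad (|y|+y^2)\Theta'\lesssim|\Theta|,\qquad |\Theta''|\lesssim\frac{\Theta'}{1+|y|}.$$
*Moreover, $\Theta(-1)\le-1$, $\lim_{y\to+\infty}\Theta(y)=\Theta_\infty<1$, and $\Theta_\infty-\Theta(y)\asymp(1+y)^{-2}$ for $y\ge0$.*

*Proof.* The polynomial $\Pi$ is comparable to $1+y^2$, so $\Theta(y)/y\asymp(1+|y|)^{-1}$. Logarithmic differentiation gives
$$\frac{\Theta'}\Theta=\frac1y-\frac{3+2y}\Pi=\frac3{y\Pi},\qquad \frac{\Theta''}{\Theta'}=-\frac{6(1+y)}\Pi.$$
The identity and the three bounds follow. The inequality $\Theta(-1)\le-1$ is clear from $\Pi(-1)=2$. The value of the limit follows from
$$\int_0^\infty\frac{dr}{\Pi(r)}=\frac2{\sqrt{15}}\arctan\sqrt{\frac53}.$$
Integrating $\Theta'$ from $y$ to infinity gives the last estimate. ∎

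## References

[1] G. Ben Arous, R. Gheissari and A. Jagannath, *Online stochastic gradient descent on non-convex losses from high-dimensional inference*, J. Mach. Learn. Res. 22 (2021). (Background on single-index learning.)

[2] R. Berthier, A. Montanari and K. Zhou, *Learning time-scales in two-layers neural networks*, arXiv:2303.00055.

[3] A. Bietti, J. Bruna and L. Pillaud-Vivien, *On learning Gaussian multi-index models with gradient flow*, arXiv:2310.19793.

[4] E. Boursier and N. Flammarion, *Two-timescale fine-tuning provably learns new features for two-layer ReLU networks*, arXiv:2609.34667.

[5] Z.-A. Chen, T. Luo and G. Wang, *On multi-stage loss dynamics in neural networks: mechanisms of plateau and descent stages*, arXiv:2410.20119.

[6] L. Chizat and F. Bach, *On the global convergence of gradient descent for over-parameterized models using optimal transport*, NeurIPS 2018.

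[7] S. S. Du, W. Hu and J. D. Lee, *Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced*, NeurIPS 2018.

[8] N. El Karoui, *The spectrum of kernel random matrices*, Ann. Statist. 38 (2010).

[9] C. Gerbelot and J.-C. Mourrat, *Singular perturbations and hierarchical learning in two-layer neural networks*, arXiv:2607.10869.

[10] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari, *Linearized two-layers neural networks in high dimension*, Ann. Statist. 49 (2021).

[11] M. Glasgow, D. Wu and J. Bruna, *Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time*, arXiv:2504.13110.

[12] P. Marion and R. Berthier, *Leveraging the two timescale regime to demonstrate convergence of neural networks*, arXiv:2304.09576.

[13] S. Mei, T. Misiakiewicz and A. Montanari, *Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit*, COLT 2019.

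[14] S. Mei, A. Montanari and P.-M. Nguyen, *A mean field view of the landscape of two-layer neural networks*, Proc. Natl. Acad. Sci. USA 115 (2018).

[15] Y. Ren, E. Nichani, D. Wu and J. D. Lee, *Emergence and scaling laws in SGD learning of shallow neural networks*, arXiv:2504.19983.

[16] D. Saad and S. A. Solla, *On-line learning in soft committee machines*, Phys. Rev. E 52 (1995).

[17] S. Zhou, J. Barbier and S. Goldt, *Mesoscopic learning dynamics of extensive-width neural networks*, arXiv:2610.23779.
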